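# The worst-case rate of a restarted hybrid conjugate gradient method with accurate line searches: √κ in two variables, κ in three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the convergence theorem for the hybrid conjugate gradient method of Kaelo, Mtagulwa and Thuto can be strengthened on strongly convex functions with Lipschitz gradient and large condition number $\kappa$, when the strong Wolfe parameter satisfies $\sigma\le 1/(100\kappa)$. In two variables, we construct a function on which the iterates spiral along a hexagon and need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ steps to reduce the error by a factor $\varepsilon$. We prove that this is the worst possible order for $\varepsilon\le1/\kappa$: every run in two variables needs only $O(\sqrt\kappa\log(\kappa/\varepsilon))$ steps. In three or more variables, the worst case is $\Theta(\kappa\log(1/\varepsilon))$. Both planar bounds also hold for the classical conjugate gradient method with exact line searches and a restart at every second step.

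**Keywords** Conjugate gradient method · Powell restart · Lower bounds · Acceleration · Strong Wolfe conditions

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A conjugate gradient method takes steps

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,$$

along $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The step size $\alpha_k>0$ is commonly required to satisfy the strong Wolfe conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{1}$$

where $0<\delta<\sigma<1$. The step is *exact* if $g_{k+1}^Td_k=0$. With exact steps and $y_k=g_{k+1}-g_k$, the six classical coefficients reduce to those of Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP),

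$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

Kaelo, Mtagulwa and Thuto [6] combined four classical coefficients with a modified direction and the restart test of Powell [10]. They proved that their method, called PKT, satisfies $\liminf\|g_k\|=0$, but gave no rate. To measure a rate, let $N(\varepsilon)$ be the first $k$ with $f_k-\min f\le\varepsilon(f_0-\min f)$.

For steepest descent with exact steps, de Klerk et al. [5] found the exact worst-case rate. It corresponds to $N(\varepsilon)$ of order $\kappa\log(1/\varepsilon)$ and is attained in two variables. In high dimension, the optimal order for first-order methods is $\sqrt\kappa\log(1/\varepsilon)$. The lower bound, due to Nemirovsky and Yudin [9], does not apply in a fixed dimension, where cutting-plane methods are much faster.

For restarted conjugate gradient methods, Cohen [2] proved $n$-step quadratic convergence. That result is local and needs additional smoothness. Das Gupta et al. [4] analysed FR and PRP without restarts on $\mathcal F_{\mu,L}$. They obtained $O(\kappa^2\log(1/\varepsilon))$ for PRP, and computed short runs in four variables on which these methods do no better than steepest descent. Karimi and Vavasis [7] reached the order $\sqrt\kappa$ by adding subspace minimizations.

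More recently, Kuruzov et al. [8] proved an $\Omega(\kappa\log(1/\varepsilon))$ bound for the variant that minimizes over a plane at each step. Their example is a self-similar orbit in three variables.

In this paper, we show that for PKT there is a sharp change between two and three variables. Let $N_n$ be the largest value of $N(\varepsilon)$ over all $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$, all starting points and all steps satisfying (1). Suppose that $\kappa$ exceeds an absolute constant, $0<\delta<\sigma\le1/(100\kappa)$ and $0<\varepsilon\le1/2$. We prove that

$$\begin{aligned}c\sqrt\kappa\,\log(1/\varepsilon)&\le N_2\le C\sqrt\kappa\,\log(\kappa/\varepsilon),\\ c\,\kappa\log(1/\varepsilon)&\le N_n\le C\kappa\log(1/\varepsilon)\qquad(n\ge3),\end{aligned}\tag{2}$$

with absolute constants $c,C>0$. The first line is the main result. We know of no earlier global accelerated bound on this class for an unmodified conjugate gradient method, even in two variables, and of no matching planar example. The second line is the counterpart for PKT of the bound in [8], and shows that the restriction to two variables is necessary.

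The method is recalled in the next section. Section 3 proves the upper bounds, Sect. 4 constructs the examples, and Sect. 5 concludes.

## 2 The hybrid conjugate gradient method

The coefficient of [6] is

$$\beta_k^{PKT}=\begin{cases}\dfrac{\|g_k\|^2-g_k^Tg_{k-1}}{\max\{d_{k-1}^Ty_{k-1},-g_{k-1}^Td_{k-1}\}},&\text{if }0<g_k^Tg_{k-1}<\|g_k\|^2,\\[3mm] \dfrac{\|g_k\|^2}{\max\{d_{k-1}^Ty_{k-1},-g_{k-1}^Td_{k-1}\}},&\text{otherwise.}\end{cases}$$

Let $P_k$ be the orthogonal projection onto $g_k^\perp$.

**Algorithm 1** (PKT [6]). Given $x_0$, repeat for $k=0,1,\dots$ while $g_k\ne0$:

1. If $k=0$ or $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$, call $k$ a *restart* and set $d_k=-g_k$.
2. Otherwise, set $d_k=-g_k+\beta_k^{PKT}P_kd_{k-1}$.
3. Choose any $\alpha_k>0$ satisfying (1), and set $x_{k+1}=x_k+\alpha_kd_k$.

The scaled direction $w_k=d_k/\|g_k\|^2$ satisfies

$$g_k^Tw_k=-1,\qquad |g_{k+1}^Tw_k|\le\sigma,\qquad \|w_k\|\ge1/\|g_k\|,\tag{3}$$

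and

$$w_k=-\frac{g_k}{\|g_k\|^2}+\lambda_kP_kw_{k-1}=\lambda_kw_{k-1}-\xi_k\frac{g_k}{\|g_k\|^2},\tag{4}$$

where $\xi_k=1+\lambda_kg_k^Tw_{k-1}$. Here $\lambda_k=0$ at a restart. At other indices, with $t_+=\max\{t,0\}$,

$$\lambda_k=\frac{1-(g_k^Tg_{k-1})_+/\|g_k\|^2}{1+(g_k^Tw_{k-1})_+}\in\Big[\frac{0.8}{1+\sigma},1\Big].\tag{5}$$

In particular, $|\xi_k-1|\le\sigma$.

We translate so that the minimizer is $0$ and $f(0)=0$. Put

$$\Delta_k=f_k-f_{k+1},\qquad \tau_k=-g_k^Ts_k,\qquad D_k=\Delta_k+g_{k+1}^Ts_k.$$

We use the standard inequalities

$$2\mu f\le\|\nabla f\|^2\le2Lf,\qquad D_k\ge\max\Big\{\frac\mu2\|s_k\|^2,\frac{\|y_k\|^2}{2L}\Big\}.\tag{6}$$

They imply $y_k^Ts_k\le2\sqrt\kappa D_k$. For an exact step this reads $\tau_k\le2\sqrt\kappa\Delta_k$. Hence exact steps satisfy (1) whenever $\delta\le1/(2\sqrt\kappa)$.

## 3 Global convergence rate of the method

Throughout this section, $C$ denotes absolute constants and we make the following assumption.

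**Assumption 3.1** The function $f$ belongs to $\mathcal F_{\mu,L}$, and $\sigma\le1/(100\kappa)$.

**Lemma 3.1** *Every step satisfies*

$$D_k\le2\Delta_k,\qquad\sigma\tau_k\le\Delta_k,\qquad\mu\|s_k\|^2\le4\Delta_k.$$

*Moreover, $\|g_k\|^2\le7L\Delta_k$ if $k$ is a restart, and $\|g_k\|^2\le7L\Delta_{k-1}$ otherwise. In every dimension, $N(\varepsilon)\le C\kappa\log(1/\varepsilon)$ for $\varepsilon\le1/2$.*

*Proof* We have $(1-\sigma)\tau_k\le y_k^Ts_k\le2\sqrt\kappa D_k$, so $|g_{k+1}^Ts_k|\le\sigma\tau_k\le D_k/2$. With (6), this gives the first three inequalities and $\|y_k\|^2\le4L\Delta_k$.

At a restart, $|g_k^Ty_k|\ge(1-\sigma)\|g_k\|^2$. Otherwise, $g_k^Ty_{k-1}\ge0.8\|g_k\|^2$. The bounds on $\|g_k\|$ follow by the Cauchy–Schwarz inequality. Finally,

$$2\mu f_{k+1}\le\|g_k\|^2\le7L(f_{k-1}-f_{k+1}),$$

so any two consecutive steps divide $f$ by at least $1+2/(7\kappa)$. □

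For the rest of the section, $n=2$. A *stage* is the set of indices with $F/2<f_k\le F$, for some $F>0$. The algorithm is invariant under scaling of $f$ and $x$. When studying one stage, we may therefore take $F=\mu=1$ and $L=\kappa$. Its indices then satisfy

$$1\le\|g_k\|^2\le2\kappa,\qquad\sigma\|g_k\|^2\le0.02,\qquad\|x_k\|\le\sqrt2,\qquad g_k^Tx_k\ge\tfrac12.\tag{7}$$

We first show that, in the plane, Powell's test can be avoided for long only if the gradient norms vary widely.

**Lemma 3.2** *Suppose that $m\ge3$ consecutive indices, renumbered $0,\dots,m-1$, lie in one stage and that none of $1,\dots,m-1$ is a restart. If $G\ge\max_{i<m}\|g_i\|$, then $\|g_2\|\le2^{2-\sqrt m}G$. In particular, $m\le C\sqrt\kappa$.*

*Proof* Put $R_i=\|g_i\|/\|g_{i-1}\|$. By (7), $\sigma\le0.02R_i^2$. We claim that

$$R_{i+1}\ge2\min\{1,R_i\}\qquad(1\le i\le m-2).\tag{8}$$

Let $v=\lambda_iP_iw_{i-1}$. By (3) and (5),

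$$\|v\|\,\|g_i\|\ge\lambda_i(R_i^2-\sigma^2)^{1/2}\ge0.78R_i.$$

We may assume $R_{i+1}<2$. The cosine of the angle between $g_i$ and $g_{i+1}$ then has modulus less than $0.2R_{i+1}<0.4$. Since $v\perp g_i$ and $n=2$,

$$|g_{i+1}^Tv|\ge0.9\|g_{i+1}\|\,\|v\|\ge0.7R_iR_{i+1}.$$

On the other hand, (3) and (4) give $|g_{i+1}^Tv|\le\sigma+0.2R_{i+1}^2\le0.22R_{i+1}^2$. This proves (8).

Let $Z=\log_2(G/\|g_2\|)\ge0$. Since $\log_2R_2\ge-Z$, induction in (8) gives $\log_2R_i\ge\min\{1,i-2-Z\}$ for $2\le i<m$. Hence

$$Z\ge\sum_{i=3}^{m-1}\log_2R_i\ge m-3-\sum_{j\ge0}(Z-j)_+\ge m-3-Z-Z^2/2.$$

Thus $m\le(Z+2)^2$. The last assertion follows from $Z\le\log_2\sqrt{2\kappa}$. □

A *cycle* of length $m$ is given by two successive restarts, renumbered $0$ and $m$, such that $0,\dots,m+1$ all lie in the stage. For a cycle, write

$$a=\|g_0\|,\quad b=\|g_1\|,\quad r=\|g_2\|,\quad Y=\sqrt{a^2+b^2},\quad G=\max_{0\le i\le m}\|g_i\|,\quad\eta=f_0-f_{m+1}.$$

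Since $|g_1^Tg_0|\le\sigma a^2\le0.02$, the index $1$ is not a restart, and so $m\ge2$. Lemmas 3.1 and 3.2 give

$$G^2\le7\kappa\eta,\qquad r\le2^{2-\sqrt m}G,\qquad\|x_i-x_0\|\le3\sqrt{m\eta}\quad(0\le i\le m+1).\tag{9}$$

The next lemma bounds the first step of a cycle. The idea is that a short path cannot keep turning towards the minimizer without overshooting its direction.

**Lemma 3.3** *Every cycle satisfies $\tau_0\le24\sqrt m\,aY\eta$.*

*Proof* We have $\tau_0=a\|s_0\|$. If $3\sqrt{m\eta}>1/(4a)$, then $\|s_0\|\le2\sqrt\eta\le24\sqrt m\,a\eta$, which suffices. By (9), we may therefore assume $\|x_i-x_0\|\le1/(4a)$ for all $i\le m+1$.

Let $u_i=w_i/\|w_i\|$ and let $J$ be a quarter turn. For $0\le i\le m$, write

$$g_{i+1}=\zeta_iu_i-\omega_iJu_i.$$

By (3) and (7), $|\zeta_i|\le\sigma G\le0.02/a$, and so $|\omega_i|\ge0.99\|g_{i+1}\|$. Since $g_{i+1}^Tx_{i+1}\ge1/2$ and $\|x_{i+1}\|\le\sqrt2$,

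$$\omega_i(Ju_i)^T(-x_i)=\omega_i(Ju_i)^T(-x_{i+1})>0.\tag{10}$$

Choose the sense of $J$ so that $\omega_0>0$, and measure angles from $u_0=-g_0/a$ towards $Ju_0$. We have $u_0^T(-x_i)\ge1/(4a)$. The polar angle $\psi_i$ of $-x_i$ therefore satisfies

$$|\psi_i|<\pi/2,\qquad\cos\psi_i\ge1/(6a).$$

Suppose that $1\le i\le m$ and $\omega_0,\dots,\omega_{i-1}>0$. By (4), $u_i$ is obtained from $u_{i-1}$ by a rotation through an angle $\phi_i\in(0,\pi)$. Put $\Phi_0=0$ and $\Phi_i=\phi_1+\dots+\phi_i$. We claim that

$$\Phi_i<\psi_i+\pi/2,\qquad\text{and}\qquad\Phi_i<\psi_i\ \text{ if also }\omega_i>0.\tag{11}$$

By induction, $0\le\Phi_{i-1}<\pi/2$. By (10), $\sin(\psi_i-\Phi_{i-1})>0$, so $0<\psi_i-\Phi_{i-1}<\pi/2$. Thus both $u_{i-1}$ and $-g_i$ have positive inner product with $-x_i$. By (4), so does $u_i$. As $\Phi_i-\psi_i\in(-\pi/2,\pi)$, we obtain $|\Phi_i-\psi_i|<\pi/2$. If $\omega_i>0$, then (10) also gives $\sin(\psi_i-\Phi_i)>0$. This proves (11).

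If $\omega_0,\dots,\omega_m$ were all positive, (11) would give $\cos\phi_m>1/(6a)$. But $m$ is a restart, so $\cos\phi_m=-\zeta_{m-1}/\|g_m\|\le0.02/a$. Hence there is a first $j\in\{1,\dots,m\}$ with $\omega_j<0$.

By (4), $\|w_1\|^2\le a^{-2}+b^{-2}$, and therefore

$$\sin\phi_1=\frac{\xi_1\omega_0}{b^2\|w_1\|}\ge0.98\,\frac aY.$$

Since $\phi_1\le\Phi_j<\psi_j+\pi/2<\pi$ and $1\le a\le Y$,

$$\sin\Phi_j\ge\min\{\sin\phi_1,\cos\psi_j\}\ge\frac1{6Y}.$$

Convexity now gives

$$\eta\ge g_{j+1}^T(x_0-x_{j+1})\ge|\omega_j|\sum_{i<j}\|s_i\|\sin(\Phi_j-\Phi_i)-3\sigma G\sqrt{m\eta}.$$

The terms of the sum are nonnegative, and $3\sigma G\sqrt{m\eta}\le0.08\sqrt m\,\eta$ by (9). Keeping only the term $i=0$ yields $\|s_0\|\le12\sqrt m\,Y\eta$. □

**Lemma 3.4** *For every cycle, there is an ordering $\{p,q\}=\{0,1\}$ such that*

$$g_2=Ag_p-Bg_q,\qquad0<A,B\le2r/Y,\qquad A-B\le1/2.$$

*Proof* Since $|g_0^Tg_1|\le0.02ab$, the vectors $g_0,g_1$ form a basis. Write $g_2=c_0g_0+c_1g_1$. Then $r^2\ge0.98Y^2\min\{c_0^2,c_1^2\}$.

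Let $\theta=-g_0^Tw_1=\lambda_1+\xi_1g_0^Tg_1/b^2$. By (5), $1-\lambda_1\le2\sigma a^2$, so $|\theta-1|\le4\sigma a^2\le0.08$. Also,

$$|c_0\theta+c_1|=|g_2^Tw_1|\le\sigma.$$

If $c_0c_1\ge0$, then $|c_0|,|c_1|\le2\sigma$, which gives $r<1$, contrary to (7). So the signs are opposite. Using $\sigma\le0.02r/Y$, we get

$$\max_i|c_i|\le\frac{\min_i|c_i|+\sigma}{0.92}\le\frac{2r}Y.$$

Finally, $|c_0+c_1|\le\sigma+|c_0|\,|\theta-1|\le\sigma+8\sigma ar\le0.17$. □

We now introduce a potential that depends only on the sublevel sets of $f$. For $c>0$ and a unit vector $e$, let $z$ be the unique maximizer of $e^Tx$ subject to $f(x)\le c$. Then $f(z)=c$ and $\nabla f(z)=\gamma(c,e)e$, where $\gamma$ is positive and continuous. Define

$$\Psi(c)=\int_{\|e\|=1}\log\gamma(c,e)\,de,\qquad V(c)=c+\Psi(c),$$

where $de$ denotes arc length.

Let $l$ be an affine function with gradient $v\ne0$, and put $H(c)=\max\{l(x):f(x)\le c\}$. The gradient inequality for $f$ at the maximizer gives

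$$H(c')\le H(c)+\frac{\|v\|}{\gamma(c,v/\|v\|)}(c'-c)\qquad(c,c'>0).\tag{12}$$

Adding (12) to the same inequality with $c,c'$ interchanged shows that $\gamma(\cdot,e)$ is nondecreasing. So are $\Psi$ and $V$. The following lemma says that a cycle can make little progress only near levels at which $V$ is steep.

**Lemma 3.5** *Put $\chi_m=\sqrt m\,2^{-\sqrt m}$. For every cycle, there is an interval $[c_-,c_+]\subset[1/4,2]$ containing $[f_{m+1},f_0]$ such that*

$$c_+-c_-\le C\chi_m\kappa\eta^2\,\big(V(c_+)-V(c_-)\big).$$

*Proof* By (9), it suffices to prove this with $\sqrt m\,rG\eta$ in place of $\chi_m\kappa\eta^2$. Take $p,q,A,B$ from Lemma 3.4, and put

$$l_i(x)=f_i+g_i^T(x-x_i),\qquad E_{ij}=f_i-l_j(x_i)\ge0,\qquad T=100\sqrt m\,r\|g_q\|\eta.$$

We first check that

$$\eta\le T,\qquad2AE_{qp}\le T,\qquad2(E_{p2}+BE_{pq})\le T.\tag{13}$$

The first inequality follows from (7). By Lemma 3.1, $E_{01}=D_0\le2\eta$ and $E_{12}=D_1\le2\eta$. Also $E_{10}\le\tau_0$ and $A,B\le2r$.

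If $p=1$, then $AE_{01}\le4r\eta$, while Lemma 3.3 gives $E_{12}+BE_{10}\le2\eta+48\sqrt m\,ra\eta$. If $p=0$, then

$$E_{02}+A\tau_0=\Delta_0+D_1-Bg_1^Ts_0\le2\eta+B\sigma\tau_0\le4r\eta,$$

so $AE_{10}\le4r\eta$ and $E_{02}+BE_{01}\le8r\eta$. This proves (13).

If $T>1/32$, then $1\le3200\sqrt m\,rG\eta$, and the interval $[f_{m+1},f_0]$ has the required property. Otherwise, set $c_\pm=f_q\pm8T$. This interval lies in $[1/4,2]$ and contains $[f_{m+1},f_0]$.

The function $Al_p-Bl_q-l_2$ is constant. If $f(x)\le c_-$, comparing its values at $x$ and $x_p$ gives

$$A(l_p(x)-f_p)\le(1+B)(c_--f_p)+E_{p2}+BE_{pq}.$$

Here $1+B\ge A+1/2$ and $f_p-c_-\ge7T$. Hence $l_p(x)\le c_--3T/A$.

For $\|g_q\|/(a+b)\le t\le1$, take $l=(1-t)l_q+tl_p$ and $\Gamma=t/(2A)$. We have $l\le f$ and $l(x_q)=f_q-tE_{qp}$. Together with the bound on $l_p$, these show that the corresponding function $H$ satisfies

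$$H(c_+)\le c_+,\qquad H(f_q)\ge f_q-\Gamma T,\qquad H(c_-)\le c_--6\Gamma T.$$

Apply (12) with $c'=f_q$ and $c=c_\pm$. For $v=\nabla l$ and $e=v/\|v\|$, we obtain

$$\frac{\|v\|}{\gamma(c_+,e)}\le1+\frac\Gamma8,\qquad\frac{\|v\|}{\gamma(c_-,e)}\ge1+\frac{5\Gamma}8.$$

Since $A\le2r/Y$, we have $\Gamma\ge\|g_q\|/(6G)$. Consequently,

$$\log\frac{\gamma(c_+,e)}{\gamma(c_-,e)}\ge\log\Big(1+\frac{4\Gamma}{8+\Gamma}\Big)\ge\frac{\min\{1,\Gamma\}}3\ge\frac{\|g_q\|}{18G}.$$

As $t$ varies, $e$ sweeps the arc from the bisector of $g_0,g_1$ to the direction of $g_p$. This arc has length greater than $3/4$. For all other directions, the logarithm is nonnegative. Thus

$$\Psi(c_+)-\Psi(c_-)\ge\frac{\|g_q\|}{24G}.$$

Since $c_+-c_-=1600\sqrt m\,r\|g_q\|\eta$, the lemma follows. □

**Theorem 3.1** *Let $n=2$ and let Assumption 3.1 hold. For $0<\varepsilon\le1/2$, every run of Algorithm 1 satisfies*

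$$N(\varepsilon)\le C\sqrt\kappa\,\log(\kappa/\varepsilon).$$

*Proof* Consider a normalized stage, which is finite by Lemma 3.1. Put $M=V(2)-V(1/4)\ge1$. Let $n_{m,i}$ be the number of its cycles with length $m$ and $2^{-i-1}<\eta\le2^{-i}$. Let $U$ be the union of their intervals $[f_{m+1},f_0]$. Each step contributes to $\eta$ for at most two cycles, so

$$n_{m,i}2^{-i-1}\le2|U|\le1.$$

The intervals of Lemma 3.5 cover $U$. As in the proof of the Hardy–Littlewood maximal inequality, a minimal subcover splits into two families of disjoint intervals. Since $V$ is increasing, $|U|\le C\chi_m\kappa4^{-i}M$. Therefore

$$n_{m,i}\le CM\min\{2^i,\chi_m\kappa2^{-i}\}.$$

Summing the two geometric series in $i$ gives

$$\sum_{m,i}m\,n_{m,i}\le CM\sqrt\kappa\sum_m m\sqrt{\chi_m}\le CM\sqrt\kappa.$$

Any index not counted by this sum precedes the first restart of the stage or belongs to one of the stretches beginning at its last two restarts. By Lemma 3.2, there are at most $C\sqrt\kappa$ such indices.

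Rescaling changes $\Psi$ at corresponding levels only by a constant. In the original units, the stage with upper level $F$ thus has at most

$$C\sqrt\kappa\,\big(1+\Psi(2F)-\Psi(F/4)\big)$$

indices. Return to the original numbering and sum over $F=2^{-j}f_0$ for $0\le j<K=\lceil\log_2(1/\varepsilon)\rceil$. By (6), $2\mu c\le\gamma(c,e)^2\le2Lc$. Hence the differences of $\Psi$ add up to at most

$$3\big(\Psi(2f_0)-\Psi(2^{-K-1}f_0)\big)\le3\pi\log(2^{K+2}\kappa).$$

This proves the theorem. □

**Corollary 3.1** *For $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$, the bound of Theorem 3.1 holds for FR and PRP with exact steps, restarted either by the test in Algorithm 1 or at every second iteration.*

*Proof* Relations (3) and (4) hold with $\sigma=0$ and $\xi_k=1$. At every index that is not a restart, $|g_k^Tg_{k-1}|<0.2\|g_k\|^2$ and $\lambda_k\ge0.8$. The index following a restart is not a restart and has $\lambda_k=1$. The preceding proofs use no other property of the method. In particular, they do not use the first condition in (1). □

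## 4 Worst-case examples

We prescribe self-similar orbits and extend them to functions by interpolation, a technique also used in [8]. Polygonal orbits appear in the nonconvex counterexamples of Powell [11] and Dai [3]. Bolte and Pauwels [1] constructed a convex spiral for steepest descent with exact steps.

**Lemma 4.1** *Let $P,Q,\vartheta>0$. Suppose that finitely many pairs $(z_i,v_i)$ of vectors in $\mathbb R^n$ satisfy*

$$v_i^Tz_i=1,\qquad\|z_i\|^2\le P,\qquad\|v_i\|^2\le Q$$

*and, for $i\ne j$,*

$$v_j^Tz_i\le1-\vartheta,\qquad\|z_i-z_j\|^2\le P\vartheta,\qquad\|v_i-v_j\|^2\le Q\vartheta.$$

*Then there is $f\in\mathcal F_{\mu,L}$, with $\mu=1/(8P)$ and $L=8Q$, such that $f(tz_i)=t^2/2$ and $\nabla f(tz_i)=tv_i$ for all $i$ and all $t\ge0$.*

*Proof* By Taylor et al. [12, Theorem 4], finitely many triples of points, gradients and values extend to a member of $\mathcal F_{\mu,L}$ if and only if every ordered pair $(x,g,\varphi)$, $(x',g',\varphi')$ satisfies

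$$E:=\varphi-\varphi'-g'^T(x-x')\ge\frac{\|g-g'\|^2/L+\mu\|x-x'\|^2-2(\mu/L)(g-g')^T(x-x')}{2(1-\mu/L)}.$$

For the prescribed data at $x=tz_i$ and $x'=sz_j$,

$$E=\tfrac12(t-s)^2+ts(1-v_j^Tz_i)\ge0.$$

Adding the values of $E$ for the two orders gives $(g-g')^T(x-x')\ge0$. Moreover,

$$\|x-x'\|^2\le2P(t-s)^2+2ts\|z_i-z_j\|^2\le4PE,$$

and likewise $\|g-g'\|^2\le4QE$. Since $L/\mu=64PQ\ge64$, the condition holds.

Apply this to increasing finite sets of parameters $t$ that contain $0$ and have dense union in $[0,\infty)$. The Arzelà–Ascoli theorem, applied to the gradients of the interpolants, gives $f$. □

In each example, we prescribe $(x_k,g_k)$ and put

$$t_k=(g_k^Tx_k)^{1/2},\qquad z_k=x_k/t_k,\qquad v_k=g_k/t_k.$$

The pairs $(z_k,v_k)$ will be periodic. Lemma 4.1, applied to one period, then gives a function with minimizer $0$, $\nabla f(x_k)=g_k$ and $f_k=t_k^2/2$.

**Theorem 4.1** *Let $\kappa\ge1440^2$, $\delta\le1/(2\sqrt\kappa)$ and $\sigma\in(\delta,1)$. There are a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ with $L/\mu=\kappa$ and a run of Algorithm 1 with exact steps such that*

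$$f_k=\big(1-144/\sqrt\kappa\big)^{2k}f_0>0\qquad\text{for all }k\ge0.$$

*Proof* Put $\vartheta=144/\sqrt\kappa$ and $\rho=1-\vartheta\ge0.9$. Define the first three points and gradients by Table 1, and continue by

$$(x_{k+3},g_{k+3})=-\rho^3(x_k,g_k).$$

**Table 1** Half a turn of the hexagonal spiral

| $k$ | $x_k$ | $g_k$ | $d_k$ | $\alpha_k$ |
|---|---|---|---|---|
| 0 | $(1/3,\ \rho^2)$ | $(3,0)$ | $(-3,0)$ | $(1-\rho^2+\rho^4)/9$ |
| 1 | $((\rho^2-\rho^4)/3,\ \rho^2)$ | $(0,1)$ | $(-1/3,-1)$ | $\rho^2+\rho^3-\rho^4$ |
| 2 | $(-\rho^3/3,\ \rho^4-\rho^3)$ | $(-3,1)$ | $(0,-10)$ | $\rho^3(\rho^2+\rho-1)/10$ |

In each row, $\alpha_k>0$, $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}^Td_k=0$. Since $g_1^Tg_0=0$ and $g_2^Tg_1=1<0.2\|g_2\|^2$, there is no restart at $1$ or $2$. The coefficients are $\beta_1^{PKT}=1/9$ and $\beta_2^{PKT}=9$, which give the listed directions. As $g_3^Tg_2=9\rho^3\ge0.2\|g_3\|^2$, the index $3$ is a restart, and the pattern repeats.

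We have $t_k=\rho^k$ and $(z_{k+3},v_{k+3})=-(z_k,v_k)$. The identity $g_{i+1}^Tx_i=g_{i+1}^Tx_{i+1}$ gives $v_{i+1}^Tz_i=\rho$. For $i=0,1,2$, the values of $v_{i+2}^Tz_i$ are

$$1-\rho^{-2},\qquad-\rho(1-\rho^2),\qquad1-\rho,$$

all of modulus less than $\rho$. Hence $v_j^Tz_i\le1-\vartheta$ whenever $i\not\equiv j\pmod6$.

Also $\|z_i\|^2\le10/9$ and $\|v_i\|^2\le16$. Lemma 4.1 applies with $P=5/\vartheta$ and $Q=64/\vartheta$. It gives $L/\mu=20480/\vartheta^2\le\kappa$, and we may enlarge $L$ to obtain equality. The exact steps satisfy (1) by the last observation of Sect. 2. □

PRP with Powell's restart and exact steps follows the same orbit. For restarts at every second iteration, a different example is needed.

**Theorem 4.2** *For all sufficiently large $\kappa$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ with $L/\mu=\kappa$ and a starting point for which FR and PRP, with exact steps and a restart at every second iteration, satisfy $f_{2k}\ge(1-C/\sqrt\kappa)^{2k}f_0>0$ for all $k$.*

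*Proof* For small $u>0$, put $\ell=2+16u$, $\rho=1-(\ell+1)u$ and $S=\operatorname{diag}(1,-1)$. Define

$$g_0=\Big(1,\frac1{\sqrt u}\Big),\quad g_1=\frac{2(1,-\sqrt u)}{1-u},\quad x_0=\Big(1,\frac{\sqrt u\,(\ell+u)}{1+\rho}\Big),\quad x_1=x_0-\ell ug_0,$$

and $(x_{k+2},g_{k+2})=\rho(Sx_k,Sg_k)$. Then $g_1\perp g_0$, and (4) gives $w_1=-\frac12(1,\sqrt u)$. Moreover, $x_2-x_1=2uw_1$ and $g_2\perp w_1$. So these data form a run with exact steps.

Up to errors $O(u^2)$,

$$t_0^2=2+10u,\qquad t_1^2=g_1^Tx_0=2,\qquad t_0t_1=2+5u,$$

$$g_0^TSx_1=2+4u,\qquad g_1^TSx_0=2+4u,\qquad g_1^TSx_1=2-4u.$$

The remaining products $g_0^Tx_1$ and $g_0^TSx_0$ are $O(u)$. Thus the four normalized pairs satisfy $v_j^Tz_i\le1-u/3$ for $i\ne j$ and small $u$.

We also have $z_i=(2^{-1/2}+O(u),O(\sqrt u))$ and $v_i=O(u^{-1/2})$. Lemma 4.1 applies with $\vartheta=u/3$, $P=O(1)$ and $Q=O(u^{-2})$. It remains to take $u$ to be a sufficiently large constant multiple of $\kappa^{-1/2}$, since $f_{2k}=\rho^{2k}f_0$. □

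The last example shows that Theorem 3.1 fails in every dimension $n\ge3$, however accurate the line search.

**Theorem 4.3** *Let $n\ge3$, $\delta\le1/4$ and $\sigma\in(\delta,1)$. For all sufficiently large $\kappa$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$ with $L/\mu=\kappa$ and a run of Algorithm 1 with exact steps such that $f_{2k}\ge(1-C/\kappa)^{2k}f_0>0$ for all $k$.*

*Proof* We work in $\mathbb R^3$ and append zero coordinates if $n>3$. For $Z\ge30$, put $\rho=1-3/Z$, $h=1/(1+\rho)$ and $S=\operatorname{diag}(-1,-1,1)$. Define

$$g_0=(1,\sqrt2,1),\quad g_1=(1,-\sqrt2,1),\quad x_0=(3h,\sqrt2h,Z),\quad x_1=x_0-g_0,$$

and $(x_{k+2},g_{k+2})=\rho(Sx_k,Sg_k)$. Then $g_1\perp g_0$, $\beta_1^{PKT}=1$ and $d_1=(-2,0,-2)=x_2-x_1$. Also $g_2\perp d_1$ and $g_2^Tg_1=2\rho\ge0.2\|g_2\|^2$. Hence $2$ is a restart, and the pattern repeats.

Here $t_0^2=Z+5h$ and $t_1^2=Z+h$, so $t_0t_1\ge Z+2h$. The mixed products are

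$$g_1^Tx_0=Z+h,\quad g_1^TSx_0=Z-h,\quad g_0^Tx_1=Z+5h-4,\quad g_0^TSx_1=Z+2-5h.$$

All are at most $Z+h$, because $1/2<h<1$. The other products are $g_0^TSx_0=Z-5h$ and $g_1^TSx_1=Z-h-2$. Thus the four normalized pairs satisfy $v_j^Tz_i\le1-1/(3Z)$ for $i\ne j$.

Since $z_i=(0,0,\sqrt Z)+O(Z^{-1/2})$ and $v_i=O(Z^{-1/2})$, Lemma 4.1 applies with $\vartheta=1/(3Z)$, $P=O(Z)$ and $Q=O(1)$. Take $Z$ to be a sufficiently small constant multiple of $\kappa$. Then $f_{2k}=\rho^{2k}f_0$ gives the stated rate.

Finally, $\tau_0=\tau_1=4$, $\Delta_0=2h\ge1$ and $\Delta_1\ge\frac12(3(1+\rho)-4h)\ge1$. By self-similarity, all steps satisfy (1). □

Lemma 3.1 and Theorems 3.1, 4.1 and 4.3 together prove (2).

## 5 Conclusion

On smooth strongly convex functions, and with $\sigma\le1/(100\kappa)$, the convergence theorem of [6] can be strengthened to an accelerated rate in two variables. The hexagonal spiral shows that the factor $\sqrt\kappa$ cannot be reduced. From three variables on, the worst case has the same order as for steepest descent.

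These results count iterations, not function evaluations. The planar upper and lower bounds differ by an additive term of order $\sqrt\kappa\log\kappa$, so they match for $\varepsilon\le1/\kappa$. The upper bounds do not cover the value $\sigma=0.05$ used in the experiments of [6], and we have not determined the largest $\sigma$ for which planar acceleration persists.

## References

1. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
2. Cohen, A.I.: Rate of convergence of several conjugate gradient algorithms. SIAM J. Numer. Anal. **9**, 248–259 (1972)
3. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
4. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
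5. de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. **11**, 1185–1199 (2017)
6. Kaelo, P., Mtagulwa, P., Thuto, M.V.: A globally convergent hybrid conjugate gradient method with strong Wolfe conditions for unconstrained optimization. Math. Sci. **14**, 1–9 (2020)
7. Karimi, S., Vavasis, S.: Detecting and correcting the loss of independence in nonlinear conjugate gradient. arXiv:1202.1479 (2012)
8. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)
9. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
10. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
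11. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
12. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
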